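# Recourse Barriers for Dynamic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering asks for a partition of a graph that minimizes the number of cut edges plus the number of non-edges inside clusters. Cao et al. [ICALP'26] maintain a 1.485-approximation under edge updates in $O(\log 1/\delta)$ worst-case time, where $\delta$ is the failure probability at any given update. Their clustering is implicit: flipping one bit may relabel many vertices.

We show that this is unavoidable. On $n$ vertices, every fixed ratio below $3/2$ forces $\Omega(\min\{n,\delta^{-1/2}\})$ label changes in some update, even with insertions only. Every fixed ratio below $5/4$ forces $\Omega(\min\{n,1/\delta\})$ changes, even on graphs of bounded degree. Both bounds are unconditional and hold against an oblivious adversary.

With unrestricted computation, we match the first bound for ratios in $(5/4,3/2)$ and the second for ratios in $(1,5/4)$, against an adaptive adversary. Thus $5/4$ is a sharp threshold. Above $5/3$, a constant number of changes per update suffices. The ratio $5/4$ itself and the range $[3/2,5/3]$ remain open. An efficient version of our construction maintains an explicit 2.48-approximation with high probability, using $O(1)$ label changes and $O(\log n)$ time per update in the worst case.

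## 1 Introduction

A clustering of a graph $G=(V,E)$ *violates* a pair of vertices if the pair is an edge between two clusters or a non-edge inside one. Correlation clustering is the problem of violating as few pairs as possible. In its dynamic version, the graph starts with $n$ isolated vertices, and each update inserts or deletes one edge.

Cao, Cohen-Addad, Lee, Li, Lolck, Newman, Thorup, Vogl, Yan and Zhang [9] turn static algorithms for this problem into dynamic ones with almost the same approximation ratio. To get worst-case update time, they prepare the next clustering in the background, store two labels per vertex, and switch between them with a global flag. This suffices for answering queries. It does not suffice if the changes must be reported to another algorithm, or if moving a vertex means moving data.

We ask how much of their guarantee survives when each label change is paid for in the update where it occurs. An algorithm has *recourse* $r$ if no update ever changes the cluster labels of more than $r$ vertices. It is *explicit* if it lists these changes after each update. The worst-case update time of an explicit algorithm is at least its recourse.

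### 1.1 Prior work

**Static approximation.** The problem is due to Bansal, Blum and Chawla [4]. The Pivot algorithm gives ratio 3 [1], and the cluster LP gives $1.485+\varepsilon$ [10]. Recent preprints reach $1.3865+\varepsilon$ [16] and then a ratio slightly below $4/3$ [3]. Ratios below $24/23$ are NP-hard under randomized reductions [10].

**Dynamic algorithms.** Pivot can be maintained efficiently against an oblivious adversary [5, 14]. Braverman et al. [8] handle an adaptive adversary with a large constant ratio. Cao et al. [9] handle it with ratio 1.485, worst-case update time $O(\log 1/\delta)$, and failure probability $\delta$ at each fixed update. For vertex updates, a constant ratio is obtained in [7]. That paper also proves a lower bound for explicitly maintaining a sparse-dense decomposition, but the bound does not apply to approximate clustering itself.

**Recourse in clustering.** Under vertex arrivals, Cohen-Addad, Lattanzi, Maggiori and Parotsidis [12] show that a constant ratio takes $\Theta(\log n)$ label changes per vertex over the whole sequence. Consensus clustering is studied under the same measure in [2]. Under oblivious updates, the set of pivots changes by $O(1)$ vertices in expectation [11]. Luo et al. [17] study the parameterized complexity of finding a good clustering near a given one. Borgwardt and Viss [6] bound the number of steps between two clusterings, without an objective function. We know of no earlier lower bound on the worst-case recourse of approximate correlation clustering under edge updates.

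**Gradual transformations.** The closest general approach is that of Solomon and Solomon [19], who obtain worst-case recourse by walking gradually from the old solution to the new one. For matchings, this loses only a factor $1+\varepsilon$. Dütting et al. [15], working on submodular maximization, start the walk at a random time, so that a fixed update is unlikely to see it. We use both ideas.

### 1.2 Our results and techniques

We keep the error guarantee of [9]. A *$(c,\delta)$-algorithm* is one whose clustering after update $i$ is $c$-approximate with probability at least $1-\delta$, for every fixed $i$. The adversary may choose each update after seeing all earlier labels. Let $R(c,\delta,n)$ be the least recourse of such an algorithm, with no limit on computation. We read $1/0$ as $\infty$.

**Theorem 1.** *Fix $c$. For $n\ge2$ and $0\le\delta\le1/2$,*

$$
R(c,\delta,n)=\begin{cases}
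\Theta(\min\{n,\,1/\delta\}) & \text{if } 1<c<5/4,\\
\Theta(\min\{n,\,1/\sqrt\delta\}) & \text{if } 5/4<c<3/2,\\
\Theta(1) & \text{if } c>5/3.
\end{cases}
$$

*The hidden constants depend only on $c$. The lower bounds hold even if the algorithm is given the update sequence in advance.*

Since $1.485<3/2$, the main theorem of [9] has no explicit counterpart.

**Corollary 2.** *Every explicit $(1.485,\delta)$-algorithm has worst-case update time $\Omega(\min\{n,\delta^{-1/2}\})$, even for insertions only.*

For $\delta=n^{-2}$, this is $\Omega(n)$, against $O(\log n)$ for the implicit clustering. Better static algorithms cannot close this gap. Amortized bounds are not affected.

Our upper bounds come from a transformation with the same interface as that of [9]. A *cluster representation* $(\mathcal C,D)$ is a clustering together with the set $D$ of pairs that it violates.

**Theorem 3.** *Fix $\alpha\ge1$ and $\varepsilon>0$. Suppose that a static algorithm turns any cluster representation $(\mathcal C,D)$ into an $\alpha$-approximate one with probability $\Omega(1)$, in time $O(t|D|)$, where $t\ge1$. Let $0<\delta\le1/2$ and*

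$$(\beta,r)\in\{(1,\ 1/\delta),\ \ (5/4,\ 1/\sqrt\delta),\ \ (5/3,\ 1)\}.$$

*Then there is an explicit $(\alpha\beta+\varepsilon,\delta)$-algorithm with recourse $O(r)$ and worst-case update time $O(r+t\log(n/\delta))$. If the static algorithm is deterministic and $\beta=5/3$, the dynamic algorithm is deterministic, never fails, and takes time $O(t+\log n)$.*

Cao et al. [9] give such a static algorithm with $\alpha=1.485$ and $t=O(1)$.

**Corollary 4.** *There are explicit algorithms with ratios $1.485+\varepsilon$, $1.86$ and $2.48$ and with recourse $O(1/\delta)$, $O(1/\sqrt\delta)$ and $O(1)$, respectively. Each has failure probability at most $\delta$ per update against an adaptive adversary. Its worst-case update time is the recourse bound plus $O(\log(n/\delta))$.*

**Two barriers.** Suppose that two cliques are gradually joined by edges. The algorithm must eventually merge them, and halfway through the merge it has cut a clique open. This costs a factor $3/2$. The whole process takes $\Theta(n^2)$ updates, which accounts for the bound $\delta^{-1/2}$.

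Our second instance is the line graph of a bipartite expander, clustered by left endpoints or by right endpoints. A spectral argument shows that every clustering halfway between the two costs a factor of almost $5/4$. This process takes only $O(n)$ updates, which accounts for $1/\delta$.

**Crossing the barriers.** Consider any two clusterings of cost at most $d$. We connect them by $O(d)$ vertex moves at cost at most $(5/3+o(1))d$. We also give a path that exceeds $(5/4+\varepsilon)d$ for only $O(\sqrt d)$ moves. So any obstacle higher than $5/4$ is as narrow as the one in the two-clique instance. This is why the exponent of $\delta$ changes at $5/4$.

**What remains open.** We do not determine $R$ at $c=5/4$ or for $3/2\le c\le5/3$. Also, the matching upper bounds in Theorem 1 use an exact static solver. With polynomial update time, we do not know whether ratio 1.485 is possible with recourse $O(\delta^{-1/2})$.

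## 2 Lower Bound Framework

Let $\mathcal E(\mathcal C)$ be the set of pairs that share a cluster in $\mathcal C$. Then $\mathrm{cost}_E(\mathcal C)=|E\,\triangle\,\mathcal E(\mathcal C)|$, and we drop $E$ when it is clear. We write $\mathcal C(v)$ for the cluster containing $v$. A *move* changes the label of one vertex. As in [13], $\mathcal C+K$ is obtained by removing the vertices of $K$ from their clusters and making $K$ a cluster.

**Definition 5 (Barrier).** A *$c$-barrier of size $d\ge1$ and width $w$* consists of an edge set $E$, two clusterings $\mathcal A,\mathcal B$ of cost at most $d$, a real function $\pi$ on clusterings, and a closed interval $I$ of length $w$, such that:

1. a move increases $\pi$ by at most 1;
2. $\pi(\mathcal A)$ lies below $I$, and $\pi(\mathcal B)$ lies above $I$;
3. every $\mathcal C$ with $\pi(\mathcal C)\in I$ has $\mathrm{cost}_E(\mathcal C)>cd$.

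The definition concerns a single graph. The next lemma shows that an algorithm gains nothing by crossing before or after that graph appears.

**Lemma 6.** *Let $c\ge1$, and suppose that there is a $c$-barrier of size $d$ and width $w$ on at most $n$ vertices. If $\delta(2d+1)<1$, then every $(c,\delta)$-algorithm has recourse greater than $w$ on one fixed update sequence.*

*Proof.* Leave any extra vertices isolated and ignore their labels. This preserves the optimum and does not increase the algorithm's cost.

First insert the edges $\mathcal E(\mathcal A)$. Then flip the pairs of $\mathcal E(\mathcal A)\triangle E$, and finally those of $E\triangle\mathcal E(\mathcal B)$, in any order. At most $2d+1$ graphs occur from $\mathcal E(\mathcal A)$ to $\mathcal E(\mathcal B)$. By a union bound, with positive probability the algorithm is $c$-approximate on all of them. Fix such a run.

Let $E'$ be one of these graphs, and let $j=|E'\triangle E|$. One of $\mathcal A,\mathcal B$ costs at most $d-j$ on $E'$. A clustering with $\pi\in I$ costs more than $cd-j\ge c(d-j)$ on $E'$, so the run never outputs one.

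The first and last graphs have optimum zero, so the outputs there are $\mathcal A$ and $\mathcal B$. Hence $\pi$ jumps over $I$ in one update, which takes more than $w$ moves. ∎

Inserting a single edge already shows that the recourse is at least 1 when $\delta\le1/2$. In the next two sections, we may therefore assume that $n$ and $1/\delta$ exceed any constant depending on $c$.

## 3 Dense Barrier

**Theorem 7.** *For fixed $1\le c<3/2$, every $(c,\delta)$-algorithm with $\delta\le1/2$ has recourse $\Omega(\min\{n,\delta^{-1/2}\})$, even for insertions only.*

*Proof.* Write $c=3/2-\varepsilon$, and let $k\ge25/\varepsilon^2$ be a power of two. Let $M$ be the $k\times k$ Sylvester–Hadamard matrix. Its entries are $\pm1$, they sum to $k$, and its operator norm is $\sqrt k$.

Take two cliques $P,Q$ of size $k$, and join $u\in P$ to $v\in Q$ when $M_{uv}=1$. Both $\mathcal A=\{P,Q\}$ and $\mathcal B=\{P\cup Q\}$ cost at most $d=(k^2+k)/2$. Let $\pi(\mathcal C)$ be the size of the largest cluster, so that $\pi(\mathcal A)=k$ and $\pi(\mathcal B)=2k$.

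The number of pairs between $P$ and $Q$ violated by $\mathcal C$ is

$$
d-\sum_{C\in\mathcal C}\mathbf 1_{C\cap P}^{\top}M\,\mathbf 1_{C\cap Q}
\ \ge\ d-\sqrt k\sum_{C\in\mathcal C}\sqrt{|C\cap P|\,|C\cap Q|}
\ \ge\ d-k^{3/2}.
$$

Suppose that the largest cluster has $p$ vertices in $P$ and $q$ in $Q$, where $p+q=(1+\theta)k$ and $0\le\theta\le1$. It cuts $p(k-p)+q(k-q)$ clique edges. This expression is concave in $p\in[\theta k,k]$ and equals $\theta(1-\theta)k^2$ at both ends. If $|\theta-1/2|\le\sqrt\varepsilon/2$, then

$$
\mathrm{cost}(\mathcal C)\ \ge\ d+\frac{1-\varepsilon}{4}k^2-k^{3/2}\ >\ \Big(\frac32-\varepsilon\Big)d .
$$

The last step uses $\varepsilon k^2/4>k^{3/2}+k/4$.

This is a $c$-barrier of width $\sqrt\varepsilon\,k$. Choose the largest power of two $k$ with $2k\le n$ and $\delta(k^2+k+1)<1$, and apply Lemma 6. Since $\mathcal E(\mathcal A)\subseteq E\subseteq\mathcal E(\mathcal B)$, all updates are insertions. ∎

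## 4 Sparse Barrier

**Theorem 8.** *For fixed $1\le c<5/4$, every $(c,\delta)$-algorithm with $\delta\le1/2$ has recourse $\Omega(\min\{n,1/\delta\})$, even if all degrees stay below a constant depending on $c$.*

We use the graphs that Marcus, Spielman and Srivastava [18] obtain from $K_{k,k}$ by repeated 2-lifts. For every $k\ge3$ and $j\ge0$, there is a simple $k$-regular bipartite graph $H$ with $k2^j$ nodes on each side whose second largest adjacency eigenvalue is at most $2\sqrt{k-1}$.

Let $G$ be the line graph of $H$. Its vertices are the $m=k^22^j$ edges of $H$, and two are adjacent if they share a node. (Line graphs also give the integrality gap in [10].) Let $\mathcal A$ group the edges of $H$ by left endpoint, and let $\mathcal B$ group them by right endpoint. Both cost $d=m(k-1)/2$, and $G$ has $2d$ edges.

The algorithm may use clusters of any shape. We first show that a cluster is worth little more than its largest star. For a set $C$ of edges of $H$, let $\deg_C(u)$ count those at node $u$, and put $\Delta_C=\max_u\deg_C(u)$. Let $\mathrm{gain}(C)$ be the number of adjacent pairs in $C$ minus the number of non-adjacent pairs. Then

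$$\mathrm{cost}(\mathcal C)=2d-\sum_{C\in\mathcal C}\mathrm{gain}(C).$$

**Lemma 9.** $\mathrm{gain}(C)\le\Delta_C^2/2+2\sqrt k\,|C|$.

*Proof.* Put $s=|C|$. Then

$$\mathrm{gain}(C)=2\sum_u\binom{\deg_C(u)}2-\binom s2\le\sum_u\deg_C(u)^2-\frac{s^2}2 .$$

The last sum is at most $2ks$, so the gain is nonpositive if $s\ge4k$.

Suppose that $s<4k$. Since $H$ is simple and bipartite, $\sum_{uv\in C}\deg_C(u)\deg_C(v)\le s^2$. By Cauchy–Schwarz,

$$
\sum_u\deg_C(u)^2=\sum_{uv\in C}\big(\deg_C(u)+\deg_C(v)\big)
\le s\Delta_C+\sum_{uv\in C}\sqrt{\deg_C(u)\deg_C(v)}\le s\Delta_C+s^{3/2}.
$$

Finally, $s\Delta_C-s^2/2\le\Delta_C^2/2$ and $s^{3/2}\le2\sqrt k\,s$. ∎

Next, expansion limits how well left stars and right stars can coexist.

**Lemma 10.** *Assign each edge of $H$ to one of its endpoints, with $\theta m$ edges assigned to the right. If node $u$ receives $L_u$ edges, then*

$$\sum_uL_u^2\le mk\big(1-\theta(1-\theta)\big)+m\sqrt k/2 .$$

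*Proof.* Let $f(e)=1-\theta$ if $e$ is assigned to the right, and $f(e)=-\theta$ otherwise. Then $f\perp\mathbf 1$ and $\|f\|^2=\theta(1-\theta)m$.

Let $N$ be the node-edge incidence matrix of $H$. We have $L_u=\theta k+(Nf)_u$ on the right side and $L_u=(1-\theta)k-(Nf)_u$ on the left. The entries of $Nf$ sum to zero on each side, so

$$\sum_uL_u^2=mk\big(\theta^2+(1-\theta)^2\big)+\|Nf\|^2 .$$

The matrix $NN^\top$ is the adjacency matrix of $H$ plus $k$ times the identity. Hence $N^\top N$ has top eigenvalue $2k$, with eigenvector $\mathbf 1$, and its other eigenvalues are at most $k+2\sqrt k$. Thus $\|Nf\|^2\le(k+2\sqrt k)\,\theta(1-\theta)m$, which gives the claim. ∎

*Proof of Theorem 8.* Define

$$\pi(\mathcal C)=\sum_{C\in\mathcal C}\ \max_{v\text{ on the right}}\deg_C(v).$$

A move increases $\pi$ by at most 1. Also $\pi(\mathcal A)=m/k$ and $\pi(\mathcal B)=m$.

Let $\pi(\mathcal C)=\theta m$. In each cluster, choose a right node attaining the maximum, and assign to it the edges of the cluster incident to it. Assign all other edges to their left endpoints. Exactly $\theta m$ edges go to the right.

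Each cluster $C$ gives at least $\Delta_C-1$ edges to a single node, since a left star shares at most one edge with the chosen right star. Therefore

$$\sum_C\Delta_C^2\le\sum_C(\Delta_C-1)^2+2m\le\sum_uL_u^2+2m.$$

Lemmas 9 and 10 now yield

$$
\mathrm{cost}(\mathcal C)\ \ge\ m(k-1)-\frac12\sum_uL_u^2-m-2m\sqrt k\ \ge\ \frac{mk}2\Big(1+\theta(1-\theta)-\frac9{\sqrt k}\Big).
$$

Write $c=5/4-\varepsilon$ and take $k=\lceil(18/\varepsilon)^2\rceil$. For $|\theta-1/2|\le\sqrt\varepsilon/2$, the cost is at least $(5/4-3\varepsilon/4)\,mk/2>cd$. This is a $c$-barrier of width $\sqrt\varepsilon\,m$.

Choose the largest $j$ with $m\le n$ and $\delta mk<1$, and apply Lemma 6. Every graph in the sequence is a subgraph of $G$, so its degrees are below $2k$. ∎

The operation $\mathcal C\mapsto\mathcal C+K$ increases $\pi$ by at most $k$, whatever the size of $K$. Theorem 8 therefore holds even if merging two clusters, or splitting one in two, counts as a single change.

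## 5 Gradual Transitions

In this section the graph is fixed. A *path* is a sequence of clusterings, each obtained from the previous one by a move. Paths can be reversed, and they can be followed from any labeling of their first clustering.

**Theorem 11.** *Fix $0<\varepsilon\le1$. Let $\mathcal A$ and $\mathcal B$ have cost at most $d$, where $d\ge1$. They are joined by each of the following:*

- *(a) a path of at most $4d$ moves;*
- *(b) a path of at most $9d$ moves on which all costs are at most $(5/4+\varepsilon)d$, except on one stretch of $O_\varepsilon(\sqrt d)$ consecutive clusterings;*
- *(c) a path of at most $4d$ moves on which all costs are at most $\frac53d+12d^{3/4}$.*

*Given the two cluster representations, each path can be computed deterministically in $O_\varepsilon(d\log n)$ time.*

For clusterings $\mathcal X,\mathcal Y$, call the pairs in $\mathcal E(\mathcal X)\triangle\mathcal E(\mathcal Y)$ *disputed*. Each is violated by exactly one of the two clusterings. Let $a$ count those violated by $\mathcal X$, and $b$ those violated by $\mathcal Y$. Then

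$$a\le\mathrm{cost}(\mathcal X),\qquad b\le\mathrm{cost}(\mathcal Y),\qquad \mathrm{cost}(\mathcal X)-\mathrm{cost}(\mathcal Y)=a-b .$$

A vertex $v$ lies in a disputed pair exactly when $\mathcal X(v)\ne\mathcal Y(v)$. For $\mathcal A$ and $\mathcal B$, there are at most $4d$ such vertices. Moving each cluster of $\mathcal B\setminus\mathcal A$ to a new label proves (a).

### 5.1 Inserting a cluster

For $K\in\mathcal Y$, consider the disputed pairs with an endpoint in $K$. Let $x_K$ of them be violated by $\mathcal X$, and $y_K$ by $\mathcal Y$. Replacing $\mathcal X$ by $\mathcal X+K$ changes exactly these pairs. It lowers $a$ by $x_K$, lowers $b$ by $y_K$, and changes the cost by $y_K-x_K$.

The next lemma is the double counting behind the local search 2-approximation of [13].

**Lemma 12.** *If $\mathcal X\ne\mathcal Y$, then some $K\in\mathcal Y$ has $x_K+y_K>0$ and $a\,y_K\le2b\,x_K$.*

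*Proof.* Every disputed pair meets one or two clusters of $\mathcal Y$. Summing over the clusters with $x_K+y_K>0$ gives $\sum x_K\ge a$ and $\sum y_K\le2b$. Hence $\sum(2b\,x_K-a\,y_K)\ge0$. ∎

We must carry out an insertion one vertex at a time. Both the choice of which vertices move and their order matter.

**Lemma 13.** *Suppose that passing from $\mathcal X$ to $\mathcal X+K$ removes $x$ violations and creates $y$, where $z=x+y\ge1$. Then the two clusterings are joined by a path of at most $\sqrt{2z}$ moves on which all costs are at most*

$$\mathrm{cost}(\mathcal X)+y^2/z+7z^{3/4}.$$

*Proof.* Let $C_1,C_2,\dots$ be the clusters of $\mathcal X$ that meet $K$. Put $p_i=|C_i\cap K|$ and $q_i=|C_i\setminus K|$, indexed so that $p_1-q_1$ is largest. Then

$$z=\sum_{i<j}p_ip_j+\sum_ip_iq_i .$$

*Choosing the moves.* If $p_1\le q_1$, move all of $K$ to a new label. Otherwise, move $K\setminus C_1$ to the label of $C_1$, and move $C_1\setminus K$ to a new label.

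Let $M$ be the set of moving vertices, and let $m=|M|$. A moving vertex *uses* its old label and its new label. Let $n_\lambda$ vertices use label $\lambda$, and put $\kappa=\frac12\sum_\lambda n_\lambda^2$. In the first case,

$$z-\kappa=\sum_ip_i(q_i-p_i)\ge0 .$$

In the second case,

$$z-\kappa=(p_1-q_1)\Big(q_1+\sum_{i>1}p_i\Big)-\sum_{i>1}p_i(p_i-q_i)\ge0 .$$

In both cases one label is used by all of $M$, so $m^2\le2\kappa\le2z$.

*The cost of a partial insertion.* For $S\subseteq M$, let $f(S)$ be the change in cost when exactly the vertices of $S$ have moved. Let $\xi_v$ indicate $v\in S$.

The indicator that $u$ and $v$ share a cluster is $\sum_\lambda[u\text{ has }\lambda][v\text{ has }\lambda]$. The factor $[v\text{ has }\lambda]$ equals $\xi_v$ or $1-\xi_v$ if $v$ uses $\lambda$, and it is constant otherwise. So $f$ is a multilinear polynomial of degree at most two with no constant term. The coefficient of $\xi_u\xi_v$ is bounded in absolute value by the number of labels used by both vertices.

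Substitute $2\xi_u\xi_v=\xi_u+\xi_v-|\xi_u-\xi_v|$, and let $\varphi(S)=\sum_{v\in S}\varphi_v$ collect the linear terms. Then $\varphi(M)=f(M)=y-x$, and

$$f(S)\le\varphi(S)+\frac12\sum_\lambda n_\lambda(S)\big(n_\lambda-n_\lambda(S)\big),\tag{1}$$

where $n_\lambda(S)$ counts the vertices of $S$ that use $\lambda$.

*Ordering the moves.* List $M$ cluster by cluster, so that the users of each label are consecutive. Deal the list cyclically into $L=\lceil\sqrt m\rceil$ piles. Each pile has at most $L$ vertices, and its number of users of $\lambda$ is within 1 of $n_\lambda/L$. Process the piles in increasing order of $\varphi$, and the vertices within each pile in increasing order of $\varphi_v$.

Let $S_j$ be the union of the first $j$ piles. Then $\varphi(S_j)\le(j/L)(y-x)$. Consider a prefix $S$ of the order with $S_i\subseteq S\subseteq S_{i+1}$. The partial sums within a pile form a convex sequence, so $\varphi(S)\le\varphi(S_j)$ for some $j\in\{i,i+1\}$.

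Put $\theta=j/L$. Then $|n_\lambda(S)-\theta n_\lambda|\le2L$ for every $\lambda$. The function $s\mapsto s(n_\lambda-s)$ is $n_\lambda$-Lipschitz on $[0,n_\lambda]$, and $\sum_\lambda n_\lambda=2m$. Thus (1) gives

$$f(S)\le\theta(y-x)+\theta(1-\theta)\kappa+2Lm\le2\theta y-\theta^2z+2Lm\le y^2/z+2Lm .$$

Finally, $2Lm\le4m^{3/2}\le7z^{3/4}$. ∎

### 5.2 Staying near 5/3

*Proof of Theorem 11(c).* We build the path from both ends. Start with $\mathcal X=\mathcal A$ and $\mathcal Y=\mathcal B$, and maintain

$$\mathrm{cost}(\mathcal X)+\tfrac23b\le\tfrac53d,\qquad \mathrm{cost}(\mathcal Y)+\tfrac23a\le\tfrac53d .\tag{2}$$

Both inequalities hold initially.

Suppose that $\mathcal X\ne\mathcal Y$. By symmetry, assume $a\ge b$, so that $a>0$. Lemma 12 gives a cluster $K\in\mathcal Y$ whose counts satisfy $y\le2x$ and $z=x+y\ge1$. Replace $\mathcal X$ by $\mathcal X+K$. The left sides of (2) change by $y/3-x\le0$ and $-2x/3\le0$, so (2) is preserved.

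Carry out the insertion by Lemma 13. We have $y^2/z\le\frac23y\le\frac23b$ and $z\le2d$. By (2), all intermediate costs are at most $\frac53d+12d^{3/4}$.

The insertion uses at most $2z$ moves and removes $z$ disputed pairs. So the two ends meet after at most $4d$ moves in total. ∎

### 5.3 Staying near 5/4

We first treat small clusters, for which the factor $5/4$ holds along the whole path, up to an additive error.

**Lemma 14.** *Let $\mathcal X_0$ and $\mathcal Y$ have cost at most $d$. Suppose that every cluster belonging to only one of them has at most $h$ vertices. Then they are joined by a path of at most $4d$ moves on which all costs are at most $\frac54d+6h^2$.*

*Proof.* Start from $\mathcal X=\mathcal X_0$. Repeatedly take $K\in\mathcal Y$ from Lemma 12 and move its vertices to a new label. Each vertex moves at most once, and only if it lies in a disputed pair. So there are at most $4d$ moves.

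The set $K$ and all clusters that it meets have size at most $h$. Hence $x+y\le2h^2$, and during an insertion the cost rises by at most $2h^2$.

Between insertions, consider the potential $\Phi=a^2/d-b$. An insertion changes it by $(x^2-2ax)/d+y$.

- If $\Phi\ge0$ beforehand, then $a>0$ and $y\le2bx/a\le2ax/d$. The increase is at most $x^2/d\le2h^2x/d$.
- If $\Phi<0$ beforehand, then $\Phi\le y\le2h^2$ afterwards.

The values $x$ sum to at most $d$. Therefore $\Phi\le\max\{\Phi_0,0\}+4h^2$ throughout, where $\Phi_0$ is the initial value. Since $a\le d$, we have $\Phi_0\le\mathrm{cost}(\mathcal X_0)-\mathrm{cost}(\mathcal Y)$. Thus $\Phi\le d-\mathrm{cost}(\mathcal Y)+4h^2$, and between insertions

$$\mathrm{cost}(\mathcal X)=\mathrm{cost}(\mathcal Y)+\Big(a-\frac{a^2}d\Big)+\Phi\le\frac54d+4h^2 .\qquad∎$$

In general, we separate the large clusters from the small ones at a scale where this is cheap. The large ones can then be rearranged in few moves.

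*Proof of Theorem 11(b).* Let $\eta=1/\lceil72/\varepsilon\rceil$. Let $\deg(v)$ count the pairs at $v$ disputed between $\mathcal A$ and $\mathcal B$, so that $\sum_v\deg(v)\le4d$. Put $s(v)=\max\{|\mathcal A(v)|,|\mathcal B(v)|\}$.

The intervals $(\eta^{j+1}\sqrt d,\ \eta^j\sqrt d]$ for $0\le j<1/\eta$ are disjoint. For one of them, say $(h,h/\eta]$, the vertices with $s(v)$ in the interval have total degree at most $4\eta d$. Note that

$$\eta^{1/\eta}\sqrt d\le h\le\eta\sqrt d .$$

Let $U=\{v:s(v)>h\}$ and $W=V\setminus U$.

*Separating $U$ from $W$.* Call a pair $u\in U$, $w\in W$ *crossing* if it shares a cluster in $\mathcal A$ or in $\mathcal B$. It cannot do so in both, since $s(u)\ne s(w)$. Hence it is disputed.

The shared cluster has size at most $h$, so it is the smaller of the two clusters of $u$. Thus $u$ lies in at most $h$ crossing pairs. If it lies in any and $s(u)>h/\eta$, then $\deg(u)\ge s(u)-h\ge h/(2\eta)$. The number of crossing pairs is therefore at most

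$$4\eta d+2\eta\cdot4d=12\eta d .$$

Form $\mathcal A'$ and $\mathcal B'$ by splitting every cluster into its parts in $U$ and in $W$. Both cost at most $d'=(1+12\eta)d$. To reach $\mathcal A'$ from $\mathcal A$, take the clusters that meet both sets in turn, and move their parts in $U$ to new labels. Each moved vertex lies in a crossing pair, and each such cluster has size at most $h$. So this takes at most $12\eta d$ moves, at cost at most $d'+h^2$. The same holds for $\mathcal B$ and $\mathcal B'$.

*Changing one side at a time.* The clusterings $\mathcal A'|_U\cup\mathcal B'|_W$ and $\mathcal B'|_U\cup\mathcal A'|_W$ have total cost $\mathrm{cost}(\mathcal A')+\mathrm{cost}(\mathcal B')$. One of them, $\mathcal Z$, therefore costs at most $d'$. We go from $\mathcal A'$ through $\mathcal Z$ to $\mathcal B'$.

One of these two legs changes only $W$, where all clusters have size at most $h$. By Lemma 14, it takes at most $4d'$ moves, at cost at most $\frac54d'+6h^2\le(\frac54+\varepsilon)d$.

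The other leg changes only $U$, and it is the exceptional stretch. Call $u\in U$ *fixed* if $|\mathcal A(u)\cap\mathcal B(u)|>s(u)/2$. Two majorities of one cluster must intersect. So two fixed vertices are together in $\mathcal A$ exactly when they are together in $\mathcal B$. Give each target cluster in $U$ the label of its fixed vertices, or a new label if it has none.

Only the other vertices of $U$ move, once each. Each has $\deg(u)\ge s(u)/2>h/2$. This leg therefore takes at most $\min\{4d,\,8d/h\}=O_\varepsilon(\sqrt d)$ moves.

The whole path has at most $24\eta d+4d'+4d\le9d$ moves. ∎

### 5.4 Computing the paths

The disputed pairs form the symmetric difference of the two violation sets. Their endpoints are $O(d)$ vertices. All other vertices lie in common clusters and are never touched. A search tree on a violation set answers adjacency queries in $O(\log n)$ time.

For each of the two clusterings, keep the clusters that meet disputed pairs in a heap, keyed by $y_K/(x_K+y_K)$. The roles of the two counts are exchanged for the clusters of $\mathcal X$. A cluster of minimum key satisfies Lemma 12. An insertion deletes $z$ disputed pairs, each of which affects at most four keys, and it has $|K|\le2z$.

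The values $\varphi_v$ in Lemma 13 depend only on these $z$ pairs and on the at most $z$ pairs inside $M$. So an insertion takes $O(z\log n)$ time, and the values $z$ sum to $O(d)$. The remaining steps of Section 5.3 are scans and sorts of $O(d)$ items.

We record each move, and its reverse, as "$v$ joins the cluster of $u$" or "$v$ becomes a singleton". It can then be applied to any labeling in constant time. This completes the proof of Theorem 11.

## 6 Explicit Dynamic Framework

We now prove Theorem 3. As in [9], we rebuild after a number of updates proportional to the current cost. We maintain a private cluster representation and a public array of labels. It suffices to obtain ratio $\alpha\beta+O(\varepsilon)$ for $\varepsilon\le1$. Set

$$\mu=\frac{\varepsilon}{48\alpha^2},\qquad d_0=\max\{8/\mu,\ (12/\varepsilon)^4\},\qquad \rho=\lceil Cr\rceil,$$

where $C\ge9d_0$ is a sufficiently large constant.

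A *rebuild* runs the static algorithm $O(\log(n/\delta))$ times and keeps the best clustering seen, including its input. It *succeeds* if the result is $\alpha$-approximate. Conditioned on the past, it fails with probability at most $\delta/(2n^4)$. A deterministic static algorithm is run only once.

Time is divided into epochs. When the first update of an epoch arrives, let $\mathcal A$ be the current clustering and $d$ its cost on the updated graph. The rebuild and the path of the epoch both refer to this graph.

**Algorithm 1 (one epoch).**

1. If $d<d_0$, the epoch is *short* and consists of this update alone. Rebuild, and install the result at once by Theorem 11(a). If $d=0$, there is nothing to do.
2. Otherwise the epoch is *long* and consists of $3\ell$ updates, where $\ell=\lfloor\mu d\rfloor\ge\mu d/2$.
   - During the first $\ell$ updates, rebuild to obtain $\mathcal B$. Compute path (a), (b) or (c), according as $\beta$ is $1$, $5/4$ or $5/3$.
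   - Cut the path into batches of $\rho$ moves, allowing the first and last to be shorter. Place a cut at the clustering just before the exceptional stretch, if there is one.
   - Draw $\tau$ uniformly from $\{1,\dots,\ell\}$. For $\beta=5/3$, take $\tau=1$. Apply one batch per update, starting at update $\ell+\tau$ of the epoch.
   - During the last $2\ell$ updates, replay the epoch's updates on the violation set of $\mathcal B$, up to two at a time.

For path (a), the exceptional stretch consists of all interior clusterings. For path (c), it is empty. Since $d\ge d_0$, every clustering outside the stretch costs at most $(\beta+\varepsilon)d$ in all three cases. We take the stretch to exclude $\mathcal A$ and $\mathcal B$.

There are at most $9d/\rho+2\le\ell$ batches, so the path is completed within the epoch. The replay is also completed, so the next epoch starts with a correct cluster representation. The recourse is at most $\rho$. Spreading the computation evenly gives the update times of Theorem 3.

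### 6.1 Bounding the error probability

**Lemma 15.** *For every fixed $i$, the output after update $i$ lies in an exceptional stretch with probability at most $\delta/2$. For $\beta=5/3$, this never happens.*

*Proof.* The length of an epoch is fixed when it starts. Suppose that the epoch containing $i$ is long, and condition on the history up to the moment when its $\tau$ is drawn. The position on the path at time $i$ then depends only on $\tau$, whatever the adversary does.

If the stretch has $g$ clusterings, at most $\lfloor g/\rho\rfloor$ batches end inside it. So the probability is at most $\lfloor g/\rho\rfloor/\ell$.

For $\beta=1$, we have $g\le4d$, which gives $O(1/\rho)$. For $\beta=5/4$, we have $g=O(\sqrt d)$. Since $\lfloor s\rfloor\le s^2$ for all $s\ge0$, the probability is at most $g^2/(\rho^2\ell)=O(1/\rho^2)$. Both bounds are at most $\delta/2$ for large $C$. ∎

### 6.2 Bounding the approximation ratio

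Let $d_j$ be the value of $d$ in epoch $j$, let $o_j$ be the optimum at its start, and let $T_j$ be its length. Call the epoch *sound* if it is short or $d_j\le(1+\varepsilon)\alpha o_j$.

**Lemma 16.** *Suppose that the rebuild of epoch $j$ succeeds. If epoch $j$ is sound, or if $d_{j+1}\ge d_j/(4\alpha)$, then epoch $j+1$ is sound.*

*Proof.* Assume that epoch $j+1$ is long. An update changes the cost of each clustering, and the optimum, by at most 1. So

$$d_{j+1}\le\alpha o_j+T_j\le\alpha o_{j+1}+2\alpha T_j .$$

If epoch $j$ is short, then $T_j=1\le\mu d_{j+1}$. If it is long, then $T_j\le3\mu d_j$. If it is long and sound, then also

$$d_{j+1}\ge o_j-T_j\ge\frac{d_j}{2\alpha}-3\mu d_j\ge\frac{d_j}{4\alpha}.$$

In every case covered by the lemma, $T_j\le12\alpha\mu\,d_{j+1}$. Hence $(1-\varepsilon/2)\,d_{j+1}\le\alpha o_{j+1}$, which implies soundness. ∎

*Proof of Theorem 3.* Fix $i$, and consider the epochs that start within the last $n^4$ updates up to and including $i$. With probability at least $1-\delta/2$, all their rebuilds succeed. Assume that they do.

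One of these epochs is sound. This is clear if they include the very first epoch, which is short. Otherwise there are at least $n^2$ of them, since each has length at most $n^2$. If none were sound, Lemma 16 would force $d_j$ to fall by a factor of at least 4 each time. This is impossible, since $1\le d_j\le n^2$ in long epochs. Applying Lemma 16 repeatedly, we see that the epoch containing $i$ is sound.

If that epoch is short, the output is $\alpha$-approximate. If it is long and the output is outside the exceptional stretch, the ratio is at most

$$\frac{(\beta+\varepsilon+3\mu)\,d}{d/((1+\varepsilon)\alpha)-3\mu d}=\alpha\beta+O(\varepsilon).$$

By Lemma 15, the total failure probability is at most $\delta$. For a deterministic static algorithm and $\beta=5/3$, neither kind of failure can occur. ∎

*Proof of Theorem 1.* The lower bounds are Theorems 7 and 8, together with $R\ge1$. For the upper bounds, apply Theorem 3 to exhaustive search, which is deterministic and has $\alpha=1$. Finally, $R\le n$ for every $\delta\ge0$, since an algorithm may output an optimal clustering after every update. ∎
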